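# From learnable random objects to equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept class gives rise to two classes of statistical functions. Its *distribution class* consists of the maps sending a point to the probability that a random concept contains it. Its *dual distribution class* consists of the maps sending a concept to the probability that it contains a random point. Anderson and Benedikt showed that both inherit agnostic learnability from the base class, and asked whether the distribution class inherits realizable online learnability. We show that it does not, and we find the exact dividing line for the pair. Both statistical classes are realizable online learnable if and only if membership in the base class is a Boolean combination of equalities $f(x)=g(y)$. This is the combinatorial form of one-basedness in model theory. For sufficiency we give a dimension-free learner for noiseless linear regression. For necessity we show that bounded loss forces square-summable Kolmogorov widths, and that for Boolean matrices this condition, imposed on rows and columns, bounds the factorization norm. An example shows that neither statistical class can be omitted from the characterization.

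## 1 Introduction

A concept class is a family of subsets $c_y$ of a set $X$, indexed by parameters $y\in Y$. There are two ways to make it statistical. A distribution on $Y$ determines the function sending $x$ to the probability that $x\in c_y$, and these functions form the *distribution class*. A distribution on $X$ determines the function sending $y$ to the measure of $c_y$, and these form the *dual distribution class*. The second construction models selectivity estimation in databases, where the distribution is a table and $c_y$ is a query (Hu et al., 2022).

Anderson and Benedikt (2025) studied which forms of learnability survive these constructions. In agnostic learning nothing is lost: finite VC dimension and finite Littlestone dimension remain the dividing lines for PAC and online learning. Realizable online learning asks for more. The learner sees each exact probability after predicting it, and its *total* absolute error must stay bounded forever. Anderson and Benedikt gave a real-valued learnable class whose dual distribution class fails this requirement, and left the case of the distribution class open. For concept classes, their results leave both cases undecided.

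**Contributions: a third dividing line.** We determine exactly when the two statistical classes of a concept class are realizable online learnable. Call the class *equality-definable* if the relation $x\in c_y$ is a Boolean combination of finitely many conditions $f_i(x)=g_i(y)$. Our main result, Theorem 2, supplies the last row of Table 1.

| Both statistical classes are | if and only if the concept class | Model-theoretic counterpart |
|---|---|---|
| agnostic PAC learnable | has finite VC dimension | NIP |
| agnostic online learnable | has finite Littlestone dimension | stability |
| **realizable online learnable** | **is equality-definable** | **one-basedness** |

*Table 1. Dividing lines for learning random objects. For the first two rows see Ben Yaacov (2009), Ben Yaacov and Keisler (2009), and Anderson and Benedikt (2025).*

In particular, the open question has a negative answer, already in Littlestone dimension two (Example 10). On the positive side, the selectivities of any fixed Boolean combination of equality tests can be predicted with bounded total error, whatever the size of the table and its domains. The same holds for every definable family in a module. We also construct a class for which exactly one statistical class is learnable (Proposition 13).

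**Organization.** Section 2 gives background, and Section 3 states the main theorem. Section 4 constructs the learner. Section 5 proves the converse, which is the main part of the work. Section 6 gives applications to logic and groups. Related work is discussed in Section 7, and Section 8 concludes. The proof of Proposition 13 is in the appendix.

## 2 Preliminaries

Results taken from the literature are labelled as *facts*. Logarithms are natural, and implied constants are absolute.

**Concept classes and their statistical classes.** We identify a concept class with its matrix $A:X\times Y\to\{0,1\}$, where $A(x,y)=1$ means $x\in c_y$. The columns are the concepts, and we write $a_x=A(x,\cdot)$ for the rows. The distribution class consists of the functions $x\mapsto\int a_x\,d\mu$, where $\mu$ is a probability measure on $Y$ for which every row is measurable. The dual distribution class is the distribution class of $A^{\mathsf T}$.

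On finitely many points, any such function agrees with one given by a finitely supported $\mu$. So we only consider finitely supported measures, and no measurability issues arise.

**Realizable online learning.** In round $t$ the learner receives $x_t$, predicts $\hat z_t$, sees the label $z_t$, and pays $|\hat z_t-z_t|$. A sequence is *realizable* if a single function in the class produces all its labels. Let $\mathrm{Loss}(A)$ be the infimum, over possibly randomized learners, of the worst expected total loss on finite sequences realizable by the distribution class of $A$. That class is *realizable online learnable* if $\mathrm{Loss}(A)<\infty$.

Our learners are deterministic and our adversary ignores the learner's predictions. The results therefore also hold when the adversary may adapt to the predictions.

**Littlestone dimension.** The Littlestone dimension $\mathrm{Ldim}$ of a family of Boolean functions is the supremum of the depths of complete binary trees, with points at the internal nodes, in which every branch is followed by some member of the family. Suppose that a family of finite dimension is split into two nonempty parts according to the value at one point. Then one of the parts has strictly smaller dimension.

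**Fact 1** (Shelah; see Alon et al., 2019). *If the columns of $A$ have infinite Littlestone dimension, then $A$ contains the matrix $(\mathbf 1[j\le i])_{i,j\le n}$ for every $n$.*

**Factorization norm and equality relations.** For a finite matrix, $\gamma_2(A)$ is the least value of $\max_x\|p_x\|_2\cdot\max_y\|q_y\|_2$ over factorizations $A(x,y)=\langle p_x,q_y\rangle$. For an infinite matrix it is the supremum over finite submatrices. An *equality relation*, or blocky matrix, is a matrix $\mathbf 1[f(x)=g(y)]$ with $f,g$ arbitrary functions.

**Fact 2** (see Lee et al., 2008). *For finite $A$, $\gamma_2(A)$ is the maximum, over probability vectors $u$ on $X$ and $v$ on $Y$, of the sum of the singular values of $\big(\sqrt{u(x)}\,A(x,y)\sqrt{v(y)}\big)_{x,y}$.*

**Fact 3** (Beke et al., 2026). *For every $\gamma$ there is $m$ such that every finite Boolean matrix with $\gamma_2\le\gamma$ is a sum of at most $m$ equality relations with signs $\pm1$.*

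**Fact 4** (König, 1986, Chapter 2). *Let $T$ be an operator on a finite-dimensional complex normed space, with eigenvalues $\lambda_i$ counted with multiplicity. Put $\alpha_k(T)=\inf\{\|T-S\|:\operatorname{rank}S\le k\}$. Then $\sum_i|\lambda_i|^{1/2}=O\big(\sum_{k\ge0}\alpha_k(T)^{1/2}\big)$.*

We also use Carleman's inequality: $\sum_n(b_1\cdots b_n)^{1/n}\le e\sum_n b_n$ for nonnegative $b_n$.

**Kolmogorov widths.** For a finite family $F=(f_x)_{x\in X}$ in a normed space and $k\ge0$, let
$$\mathrm{wd}_k(F)=\min_{\dim V\le k}\ \max_x\ \operatorname{dist}(f_x,V),\qquad W_p(F)=\sum_{k\ge0}\mathrm{wd}_k(F)^p\quad(p=1,2),$$
where $V$ ranges over linear subspaces. For a finite matrix $A$ and a probability vector $v$ on $Y$, let $W_p(A;v)$ be this quantity for the rows of $A$ in $L_p(v)$. For any $A$, let $W_p(A)$ be the supremum over finite submatrices and over $v$.

## 3 Equality-definable classes

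**Definition 1.** A concept class is *equality-definable* if its matrix is a Boolean combination of finitely many equality relations.

For example, consider the queries "$x_1=y_1$ and ($x_2=y_2$ or $x_3\ne y_3$)" on records $x=(x_1,x_2,x_3)$, as the constants $y_i$ vary. They form an equality-definable class. So do the neighbourhoods in a rooted forest, since $x$ and $y$ are adjacent exactly when $\mathrm{parent}(x)=y$ or $x=\mathrm{parent}(y)$.

**Theorem 2.** *For a concept class with matrix $A$, the following are equivalent.*

1. *The distribution class and the dual distribution class are both realizable online learnable.*
2. *$W_2(A)$ and $W_2(A^{\mathsf T})$ are finite.*
3. *$\gamma_2(A)$ is finite.*
4. *The class is equality-definable.*

We prove (4)⇒(1) in Section 4, and (1)⇒(2)⇒(3) in Section 5.

The implication (3)⇒(4) is Fact 3 together with compactness. A Boolean matrix is an equality relation exactly when no $2\times2$ submatrix has precisely three ones. Hence the signed sums of at most $m$ equality relations form a compact set in the topology of pointwise convergence. By Fact 3, for a suitable $m$, every finite part of $A$ agrees with a member of this set. So $A$ belongs to it, and $A$ is then a Boolean function of the summands.

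## 4 Online learning of equality-definable classes

Products of equality relations are equality relations, and every Boolean function is a polynomial with integer coefficients. So an equality-definable matrix is a signed sum of equality relations, and so is its transpose. The following theorem therefore gives (4)⇒(1).

**Theorem 3.** *There is a deterministic learner with the following property. If it receives finitely supported vectors $\phi_t$ with $\|\phi_t\|_2\le1$, and labels $z_t=\langle w,\phi_t\rangle\in[0,1]$, then its total absolute loss is $O(\|w\|_1)$. Consequently, if $A$ is a signed sum of $m$ equality relations, then $\mathrm{Loss}(A)=O(m^{3/2})$.*

We work with one *scale* $\lambda\in\{\frac12,\frac14,\dots\}$ at a time. A *$\lambda$-mistake* is a round with error greater than $\lambda$. For use in the appendix, the first lemma allows labels that are not exactly linear.

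**Lemma 4.** *For each scale $\lambda$ there is a deterministic learner with the following property. Suppose that on some run it makes $M$ $\lambda$-mistakes, and that $\sum\|\phi_t\|_2^2\le M$, where the sum is over those rounds. For any $w$, let $K$ be the number of those rounds with $|z_t-\langle w,\phi_t\rangle|>\lambda/2$. Then*
$$M\le 18\sum_i\log\!\big(1+16w_i^2/\lambda^2\big)+7K .$$

**Proof.** Let $\pi$ be the law of a vector $\xi$ with independent coordinates of density proportional to $(1+s^2)^{-2}$. Each coordinate has mean $0$ and variance $1$. Only finitely many coordinates matter on a given run. By Jensen's inequality and symmetry, shifting one coordinate by $u$ has relative entropy
$$2\,\mathbb E\log\frac{1+(s+u)^2}{1+s^2}\le2\log\Big(1+u^2\,\mathbb E\frac1{1+s^2}\Big)\le2\log(1+u^2).$$

Regard $\xi$ as an expert predicting $\frac\lambda4\langle\xi,\phi_t\rangle$. Let $m(\xi)$ count the learner's $\lambda$-mistakes so far on which this expert also erred by more than $\lambda$. The learner predicts a median of the experts' predictions under the weights $2^{-m(\xi)}d\pi$. On a $\lambda$-mistake, at least half of the weight is halved. So at the end $\mathbb E_\pi2^{-m(\xi)}\le(3/4)^M$.

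Let $Q$ be $\pi$ shifted by $4w/\lambda$ on the relevant coordinates. Under $Q$, Chebyshev's inequality shows that the prediction is within $\lambda/2$ of $\langle w,\phi_t\rangle$ except with probability $\|\phi_t\|_2^2/4$. Hence $\mathbb E_Q\,m(\xi)\le M/4+K$. A change of measure and Jensen's inequality give
$$M\log\tfrac43\le-\log\mathbb E_\pi2^{-m(\xi)}\le \mathrm{KL}(Q\,\|\,\pi)+(M/4+K)\log2 .$$
Since $\log\frac43-\frac14\log2>\frac19$, the lemma follows. ∎

**Lemma 5.** *Suppose that labels lie in $[0,1]$, and that a deterministic learner is given for each scale. These can be combined into one deterministic learner with total loss at most $4\sum_\lambda\lambda M_\lambda$, where $M_\lambda$ is the number of $\lambda$-mistakes of the learner for scale $\lambda$.*

**Proof.** Let $I_0=[0,1]$. For $j\ge1$ let $I_j$ be the closed interval of radius $2^{-j}$ around the prediction at scale $2^{-j}$. Predict a point of $I_0\cap\dots\cap I_j$, for the largest $j$ making this set nonempty. If there is no largest $j$, predict the common point of all the intervals.

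If the label lies in every $I_j$, the loss is zero. Otherwise let $I_j$ be the first interval that misses it. The label and the prediction both lie in $I_{j-1}$, so the loss is at most $4\cdot2^{-j}$. We charge it to the mistake at scale $2^{-j}$. ∎

**Proof of Theorem 3.** For $c\ge0$,
$$\sum_\lambda\lambda\log(1+c^2/\lambda^2)\le2\int_0^\infty\log(1+c^2/s^2)\,ds=O(c).\tag{4.1}$$
The first statement follows from Lemmas 4 and 5, with $K=0$.

Now let $A(x,y)=\sum_{i\le m}\sigma_i\mathbf 1[f_i(x)=g_i(y)]$. Give $\phi(x)$ the entry $\sigma_i/\sqrt m$ in coordinate $(i,f_i(x))$, for each $i$. Put $w_{(i,b)}=\sqrt m\,\mu(g_i^{-1}(b))$. Then $\|\phi(x)\|_2=1$, $\|w\|_1=m^{3/2}$, and $\langle w,\phi(x)\rangle=\int a_x\,d\mu$. ∎

## 5 From learnable statistical classes to equality

We now prove (1)⇒(2)⇒(3) of Theorem 2, along with the following quantitative form.

**Theorem 6.** *If $A$ is Boolean and $\mathrm{Loss}(A),\mathrm{Loss}(A^{\mathsf T})\le D$, then $\gamma_2(A)\le\exp\exp\exp\big(O(1+D^2)\big)$.*

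There are three steps. An adversary shows that bounded loss bounds $W_2$. A rounding argument, which uses that $A$ is Boolean, passes from $W_2$ to $W_1$. Finally, bounds on $W_1$ for both rows and columns bound $\gamma_2$.

### 5.1 Tools concerning widths

Linear contractions do not increase widths. For two families with the same index set, $\mathrm{wd}_{2k}(F+F')\le\mathrm{wd}_k(F)+\mathrm{wd}_k(F')$. Hence
$$W_p(F+F')\le2^p\big(W_p(F)+W_p(F')\big).\tag{5.1}$$
Write $A\mathbf 1_B$ for $A$ with the columns outside $B$ set to zero. Normalizing the restriction of $v$ to $B$ gives
$$W_p(A\mathbf 1_B;v)\le v(B)\,W_p(A).\tag{5.2}$$

For a finite family $F$ in a Hilbert space, define its *Gram–Schmidt sum* by
$$G(F)=\max\sum_t\operatorname{dist}\big(f_{x_t},\operatorname{span}(f_{x_1},\dots,f_{x_{t-1}})\big)^2,$$
where the maximum is over orderings of the index set.

**Lemma 7.** *Let $F$ be a finite family in a Hilbert space.*

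*(a) Suppose that, for every $n$, the singular values $s_1\ge\dots\ge s_n$ of any $n$ members of $F$ satisfy $s_i^2\le(n/i)^2b_i$. Then $G(F)\le e^3\sum_ib_i$.*

*(b) $W_2(F)\le G(F)\le81\,W_2(F)$.*

**Proof.** (a) Fix an ordering, and let $\rho_1\ge\rho_2\ge\cdots$ be its Gram–Schmidt distances, sorted. Keep the $n$ vectors with the largest distances, in their original order. Deleting the other vectors can only increase these distances, and their product then equals $s_1\cdots s_n$. Thus
$$\rho_n^{2n}\le(n^n/n!)^2\,b_1\cdots b_n\le e^{2n}\,b_1\cdots b_n .$$
Take $n$th roots and apply Carleman's inequality.

(b) Order the vectors greedily, always choosing one farthest from the current span. The $(k+1)$st distance is at least $\mathrm{wd}_k(F)$, which proves the first inequality.

Any $n$ members satisfy $\sum_{i>k}s_i^2\le n\,\mathrm{wd}_k(F)^2$. Taking $k=\lfloor i/2\rfloor$ gives $s_i^2\le(2n/i)\,\mathrm{wd}_{\lfloor i/2\rfloor}(F)^2$. Apply (a) with $b_i=2\,\mathrm{wd}_{\lfloor i/2\rfloor}(F)^2$, and note that $4e^3<81$. ∎

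### 5.2 Bounded loss gives square-summable widths

**Theorem 8.** *For every matrix $A$ with entries in $[0,1]$, $W_2(A)=O(1+\mathrm{Loss}(A)^2)$.*

The adversary perturbs a density in directions that leave all earlier labels unchanged. To keep the density nonnegative, it clips the perturbations. For $\tau>0$, let $\psi(r)$ be $r$ clipped to $[-\tau,\tau]$, and let
$$H(r)=\begin{cases}r^2,&|r|\le\tau,\\ 2\tau|r|-\tau^2,&|r|>\tau.\end{cases}$$
Then $H'=2\psi$ and $r\psi(r)\ge\max\{\psi(r)^2,H(r)/2\}$.

**Lemma 9.** *Let $A$ be finite with $\mathrm{Loss}(A)\le D$, let $v$ be a probability vector on $Y$, and let $\tau>0$. There are a set $Y'\subseteq Y$ and, for $0\le k<|X|$, numbers $h_k\geq 0$ and subspaces $V_k$ of dimension at most $k+1$, such that*
$$\max_x\min_{p\in V_k}\int_{Y'}H(a_x-p)\,dv\le h_k,\qquad \sum_kh_k+\tau^2v(Y\setminus Y')\le6\tau D .$$

**Proof.** Inner products are in $L_2(v)$. We construct random densities $f_0=1,f_1,\dots,f_N$, where $N=|X|$. Given $f_k$ and queries $x_1,\dots,x_k$, put
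$$Y_k=\{y:|f_k(y)-1|\le\tfrac12\},\qquad V_k=\operatorname{span}(1,a_{x_1},\dots,a_{x_k}),$$
$$h_k=\max_x\min_{p\in V_k}\int_{Y_k}H(a_x-p)\,dv .$$
Let $x_{k+1}$ attain the maximum, let $p$ be its minimizer, and put $g_k=\psi(a_{x_{k+1}}-p)\mathbf 1_{Y_k}$. The first-order condition for $p$ says that $g_k\perp V_k$. Therefore
$$\theta_k:=\langle g_k,a_{x_{k+1}}\rangle=\langle g_k,a_{x_{k+1}}-p\rangle\ge\max\{\|g_k\|_2^2,\ h_k/2\}.$$
Set $f_{k+1}=f_k\pm g_k/(2\tau)$, using a fresh uniform sign.

The increment has mean zero, is supported on $Y_k$, and has absolute value at most $\frac12$. So every $f_k$ is a probability density. Values outside $Y_k$ never change again, so the sets $Y_k$ decrease.

Label all queries using the measure $f_N\,dv$. Increments after $g_k$ are orthogonal to $a_{x_{k+1}}$, so the label in round $k+1$ is
$$\langle f_k,a_{x_{k+1}}\rangle\pm\theta_k/(2\tau).$$
The sign is independent of everything the learner has seen. Any learner thus has conditional expected loss at least $\theta_k/(2\tau)$ in this round. It follows that $\mathbb E\sum_k\theta_k\le2\tau D$.

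Consequently $\mathbb E\sum_kh_k\le4\tau D$. Since the increments form a martingale difference sequence, we also have
$$\tau^2\,\mathbb E\,v(Y\setminus Y_N)\le4\tau^2\,\mathbb E\|f_N-1\|_2^2=\mathbb E\sum_k\|g_k\|_2^2\le2\tau D .$$
Some choice of signs therefore satisfies the lemma, with $Y'=Y_N$. ∎

**Proof of Theorem 8.** We may assume that $A$ is finite. Then $\Phi=W_2(A)\le|X|$ is finite, and we may assume it is positive. Fix $v$, and apply Lemma 9 with $D=\mathrm{Loss}(A)$ and $\tau=\sqrt\Phi$.

Consider any $n$ rows of $A\mathbf 1_{Y'}$, with singular values $s_i$ in $L_2(v)$. Let $k\ge0$ satisfy $3k+2\le n$. Choose approximations to these rows from $V_k$, as in the lemma. Let $B\subseteq Y'$ be the set where at least one of the $n$ errors exceeds $\tau$ in absolute value. Then $v(B)\le nh_k/\tau^2$.

On $Y'\setminus B$, each of the $n$ rows has squared error at most $h_k$. On $B$ we use a different approximation. By (5.2),
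$$\mathrm{wd}_k(A\mathbf 1_B)^2\le\frac{\Phi\,v(B)}{k+1}\le\frac{nh_k}{k+1}.$$
So all $n$ rows are within squared distance $2nh_k/(k+1)$ of one subspace of dimension at most $2k+1$. Hence
$$(k+1)\,s_{3k+2}^2\le\sum_{i>2k+1}s_i^2\le\frac{2n^2h_k}{k+1}.$$
For $3k+2\le i\le3k+4$ this gives $s_i^2\le32(n/i)^2h_k$. Also $s_1^2\le n$. Lemma 7 now yields
$$W_2(A\mathbf 1_{Y'};v)\le e^3\Big(1+96\sum_kh_k\Big).$$

By (5.2), $W_2(A\mathbf 1_{Y\setminus Y'};v)\le\tau^2v(Y\setminus Y')$. Combining the two parts with (5.1) and Lemma 9 gives $W_2(A;v)=O(1+\tau D)$. Taking the supremum over $v$, we get $\Phi=O(1+D\sqrt\Phi)$, and so $\Phi=O(1+D^2)$. ∎

This already answers the question of Anderson and Benedikt.

**Example 10.** Consider the lines in the projective plane over the algebraic closure of $\mathbb F_2$. Two positive examples determine a line, so this class can be learned with at most two mistakes.

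For every power of two $q$, its matrix contains the incidence matrix of a plane of order $q$, with $N=q^2+q+1$ points. Under the uniform measure on the lines of that plane, the rows have Gram matrix $(qI+J)/N$, where $J$ is the all-ones matrix. Each row is therefore at squared distance at least $q/N$ from the span of the others, and the Gram–Schmidt sum is at least $q$. By Lemma 7 and Theorem 8, the distribution class is not realizable online learnable.

### 5.3 From square-summable widths to summable widths

For a Boolean function, the $L_1$ norm equals the squared $L_2$ norm. This suggests a comparison between $W_1$ and $W_2$, but the error of a linear approximation is usually not integer-valued. We construct approximations for which it is.

**Theorem 11.** *Let $A$ be Boolean, with $W_2(A)\le\Phi$ for some $\Phi\ge1$, and with columns of Littlestone dimension at most $d$. Then $W_1(A)\le\exp\exp\big((d+1)2^{O(\Phi)}\big)$.*

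**Proof.** We may assume that $A$ is finite. Fix $v$, and discard columns of mass zero. Put
$$\delta=\frac1{2592},\qquad L=\lceil2592\,\Phi\rceil,\qquad \kappa=\frac{\delta^2}{2^{L+1}L(d+2)},\qquad p_0=\Big(\frac{\kappa}{L4^L}\Big)^{3^{2^Ld}}.$$
Let $\mathcal P$ be the set of Boolean functions on $X$ that agree, on each set of at most $d+1$ points, with some column of $A$. A tree of depth $d+1$ shattered by $\mathcal P$ would be shattered by the columns. So $\mathrm{Ldim}(\mathcal P)\le d$.

**The rounding process.** We build integer matrices $R_0=A,R_1,\dots,R_T$. Each column $y$ has a *depth* $\ell\le L$, initially zero, and is *active* if $\ell<L$. A column of depth $\ell$ is represented as
$$\sum_{i\le2^\ell}\sigma_i\varphi_{i,y},\qquad \varphi_{i,y}\in\mathcal P,$$
where the signs $\sigma_i$ depend only on $\ell$ and $i$. In particular, all entries have absolute value at most $2^L$.

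At step $t$ let
$$\Delta_t=\max_x\int_{\text{active}}R_{t-1}(x,\cdot)^2\,dv .$$
Stop if $\Delta_t=0$. Otherwise let $x_t$ attain the maximum. There is a set $S$ of active columns of a common depth $\ell$, on which $R_{t-1}(x_t,\cdot)$ is nowhere zero, with
$$\Delta_t/(L4^L)\le v(S)\le\Delta_t .$$

Put $\epsilon(S)=\kappa\,(v(S)/\Delta_t)^2$. Suppose that, for some $i$ and $x$, the value $\varphi_{i,y}(x)$ splits $S$ into two parts, each of mass greater than $\epsilon(S)v(S)$. Replace $S$ by a part on which $\mathrm{Ldim}\{\varphi_{i,y}:y\in S\}$ is smaller, and repeat. The sum of these dimensions over $i$ is at most $2^Ld$, which bounds the number of replacements. Each replacement takes the ratio $p=v(S)/\Delta_t$ to at least $\kappa p^3$.

Call the final set $S_t$, and write $\beta_t=v(S_t)$ and $\epsilon_t=\epsilon(S_t)$. Then
$$p_0\Delta_t\le\beta_t\le\Delta_t.\tag{5.3}$$

For every $i$ and $x$ there is now a bit $c_{t,i}(x)$ that agrees with $\varphi_{i,y}(x)$ on all but an $\epsilon_t$ fraction of $S_t$. Since $(d+1)\epsilon_t<1$, the function $c_{t,i}$ agrees on any $d+1$ points with some $\varphi_{i,y}$. Thus $c_{t,i}\in\mathcal P$. Define
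$$c_t=\sum_i\sigma_ic_{t,i},\qquad R_t(x,y)=R_{t-1}(x,y)-c_t(x)\mathbf 1_{S_t}(y).$$
Increase the depth of the columns in $S_t$ by one, appending the terms $-\sigma_ic_{t,i}$ to their representations. Depths are bounded, so the process stops.

For every $x$ we have
$$\frac1{\beta_t}\int_{S_t}|R_t(x,\cdot)|\,dv\le2^L\epsilon_t\le\eta_t:=\frac1{2L}\Big(\frac{\delta\beta_t}{\Delta_t}\Big)^2<\frac12.\tag{5.4}$$
This has two consequences. First, $c_t(x_t)\ne0$, because $|R_{t-1}(x_t,\cdot)|\ge1$ on $S_t$. Second, $c_t(x)$ is the integer nearest to the mean of $R_{t-1}(x,\cdot)$ on $S_t$. Comparing it with the integer $0$ gives
$$\int_{S_t}R_t(x,\cdot)^2\,dv\le m_t(x):=\int_{S_t}R_{t-1}(x,\cdot)^2\,dv.\tag{5.5}$$

By (5.5), step $t$ lowers the nonnegative quantity $\int(L-\text{depth})\,R(x,\cdot)^2\,dv$ by at least $m_t(x)$. Just before step $t$, this quantity is at most $L\Delta_t$. Starting from the first step with $\Delta_t\le s$, we obtain
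$$\sum_{t:\,\Delta_t\le s}m_t(x)\le Ls\qquad\text{for all }s>0.\tag{5.6}$$

Let $\beta=\sum_t\beta_t$, which is the average final depth of a column. The main point is to bound $\beta$ independently of $L$. Let $q_t=\mathbf 1_{S_t}/\sqrt{\beta_t}$, a unit vector in $L_2(v)$. Define two families in $\mathbb R^T$ by
$$Z_x=\big(c_t(x)\sqrt{\beta_t}\big)_{t\le T},\qquad E_x=\big(\langle R_t(x,\cdot),q_t\rangle\big)_{t\le T}.$$
The first records what was subtracted, and the second records the rounding errors.

**The subtracted part is large: $\beta\le81\,W_2(Z)$.** Order $X$ arbitrarily. Assign each step $t$ to the first $x$ with $c_t(x)\ne0$, which exists since $c_t(x_t)\ne0$. All vectors preceding $Z_x$ vanish in the coordinates assigned to $x$. Since $c_t(x)$ is a nonzero integer in those coordinates, the squared distance of $Z_x$ from their span is at least the sum of the corresponding $\beta_t$. Hence $G(Z)\ge\beta$, and Lemma 7 applies.

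**The rounding errors are small: $W_2(E)\le\delta\beta$.** By (5.4), integrality and (5.5),
$$E_x(t)^2\le\eta_t\int_{S_t}|R_t(x,\cdot)|\,dv\le\eta_t\,m_t(x).$$
So for every $\lambda>0$, using (5.6),
$$\sum_{t:\,\delta\beta_t\le\lambda}E_x(t)^2\le\frac1{2L}\sum_t\min\Big(1,\frac\lambda{\Delta_t}\Big)^2m_t(x)=\frac1{2L}\int_\lambda^\infty\frac{2\lambda^2}{s^3}\sum_{t:\,\Delta_t\le s}m_t(x)\,ds\le\lambda .$$
For $k<T$, take $\lambda$ to be the $(k+1)$st largest of the numbers $\delta\beta_t$. The sum on the left omits at most $k$ coordinates, the same ones for every $x$. Thus $\mathrm{wd}_k(E)^2\le\lambda$. Summing over $k$ proves the claim.

**Comparison with $A$.** In $L_2(v)\oplus\mathbb R^T$, let $U_t$ be the orthogonal map that exchanges $q_t$ with the $t$th coordinate vector and fixes their orthogonal complement. We have
$$\langle R_{t-1}(x,\cdot),q_t\rangle=Z_x(t)+E_x(t).$$
Replacing this coefficient of $q_t$ by $E_x(t)$ turns $R_{t-1}(x,\cdot)$ into $R_t(x,\cdot)$. Therefore
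$$U_T\cdots U_1\,(a_x,\ E_x)=\big(R_T(x,\cdot),\ Z_x+E_x\big).$$
It follows that $Z_x=P a_x+(P'-I)E_x$ for linear contractions $P,P'$ that do not depend on $x$. By (5.1), $W_2(Z)\le4\Phi+16\,W_2(E)$. The two claims now give $\beta\le324\Phi+1296\,\delta\beta$, that is,
$$\beta\le648\,\Phi.\tag{5.7}$$

**Conclusion.** Let $Y^*$ be the set of columns still active at the end. The others have depth $L$, so $v(Y\setminus Y^*)\le\beta/L\le\frac14$.

The rows of $A-R_k$ lie in the span of $\mathbf 1_{S_1},\dots,\mathbf 1_{S_k}$. For $k<T$, integrality and (5.3) give
$$\int_{Y^*}|R_k(x,\cdot)|\,dv\le\Delta_{k+1}\le\beta_{k+1}/p_0 .$$
Also $R_T$ vanishes on $Y^*$. Hence $W_1(A\mathbf 1_{Y^*};v)\le\beta/p_0$. By (5.1), (5.2) and (5.7),
$$W_1(A;v)\le1296\,\Phi/p_0+\tfrac12W_1(A).$$
Since $A$ is finite, $W_1(A)\le|X|<\infty$. Taking the supremum over $v$ gives $W_1(A)\le2592\,\Phi/p_0$, which is of the stated form. ∎

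### 5.4 Combining the two statistical classes

**Proposition 12.** *Every finite real matrix satisfies $\gamma_2(A)=O\big(\sqrt{W_1(A)\,W_1(A^{\mathsf T})}\big)$.*

**Proof.** We bound the sum of singular values in Fact 2. By continuity, we may assume that $u$ and $v$ have full support. Define
$$T:L_\infty(v)\to L_\infty(u),\qquad (Tf)(x)=\int a_xf\,dv,$$
and define $T':L_\infty(u)\to L_\infty(v)$ in the same way from the columns. The eigenvalues of $T'T$ are the squares of the singular values in question.

Let $\omega_k$ and $\omega_k'$ be the $k$th widths of the rows in $L_1(v)$ and of the columns in $L_1(u)$. The norm of a kernel operator between $L_\infty$ spaces, real or complex, is the largest $L_1$ norm of a row. So there are $S,S'$ of rank at most $k$ with $\|T-S\|\le\omega_k$ and $\|T'-S'\|\le\omega'_k$.

The operator $T'T-(T'-S')(T-S)$ has rank at most $2k$. Hence $\alpha_{2k}(T'T)\le\omega_k\omega'_k$. By Fact 4, the sum of the singular values is $O\big(\sum_k\sqrt{\omega_k\omega_k'}\big)$. The Cauchy–Schwarz inequality finishes the proof. ∎

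**Proof of Theorems 2 and 6.** The implication (1)⇒(2) is Theorem 8, applied to $A$ and $A^{\mathsf T}$.

For (2)⇒(3), we first check that $W_2(A)<\infty$ forces finite Littlestone dimension. Take the matrix of Fact 1 with $n=2^j$ and uniform $v$. Its rows are the initial segments of $\{1,\dots,n\}$. List the full segment first, and then those ending at midpoints of dyadic intervals, from coarse to fine. The midpoint of an interval $I$ contributes $v(I)/4$ to the Gram–Schmidt sum, so this sum is at least $j/4$. By Lemma 7, $A$ can contain this matrix only for bounded $j$.

The same applies to $A^{\mathsf T}$. Theorem 11 now bounds $W_1(A)$ and $W_1(A^{\mathsf T})$, and Proposition 12 bounds $\gamma_2$ on all finite submatrices. This completes the proof of Theorem 2.

For Theorem 6, a random branch of a shattered tree forces expected loss at least half its depth. So we may take $d\le2D$ and $\Phi=O(1+D^2)$ in Theorem 11, for both $A$ and $A^{\mathsf T}$. ∎

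### 5.5 One statistical class is not enough

For agnostic learning, either statistical class of a concept class is learnable exactly when the other is. This fails in the realizable online setting, so both classes are needed in Theorem 2.

**Proposition 13.** *There is a concept class whose distribution class is realizable online learnable and whose dual distribution class is not.*

The proof is in Appendix A. Transposing gives the opposite separation.

## 6 Definable families and families of translates

A relation is *weakly normal* if, for some $k$, each point lies in at most $k$ distinct concepts. Equality relations are weakly normal. Conversely, a weakly normal relation is a union of $k$ equality relations: let $g(y)$ be the set $c_y$, and let $f_1(x),\dots,f_k(x)$ list the concepts containing $x$, padded with a dummy value. So the equality-definable relations are the Boolean combinations of weakly normal ones.

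**Fact 5** (Hrushovski and Pillay, 1987; see Chernikov and Mennen, 2022, Fact 2.12). *A stable theory is one-based if and only if every partitioned formula is equivalent to a Boolean combination of weakly normal formulas.*

Theorem 2 recovers this condition from learnability, except that the weakly normal relations need not be definable.

**Corollary 14.** *The distribution classes of all definable families in a structure are realizable online learnable if and only if every definable relation is a Boolean combination of weakly normal relations. This holds in every one-based stable structure, and in particular in every module. It fails whenever an infinite field is definable.*

**Proof.** Definable families are closed under duality, so the equivalence follows from Theorem 2. The second statement follows from Fact 5.

Let $K$ be an infinite field. Choose $n$ pairwise nonparallel vectors $e_i\in K^2$ and a set $T\subseteq K$ of size $n$. Consider the points $\sum_it_ie_i$ with $t_i\in T$, and the lines through them in the directions $e_i$. Their incidence graph has no four-cycle and has minimum degree at least $n$. Such a graph has $\gamma_2=\Omega(\sqrt n)$ (Tomon, 2025, Theorem 1.4). So point–line incidence over $K$ is not equality-definable. ∎

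When a class is isomorphic to its dual, Theorem 2 characterizes learnability of the distribution class alone.

**Corollary 15.** *Let $S$ be a subset of an abelian group. The distribution class of the translates of $S$ is realizable online learnable if and only if $S$ is a finite Boolean combination of cosets of subgroups.*

**Proof.** The matrix $\mathbf 1_S(x-y)$ becomes its transpose on negating both variables. If $S$ is a coset, this matrix is an equality relation, which gives sufficiency.

Conversely, learnability makes $\gamma_2$ finite. For an abelian group this means that $\mathbf 1_S$ is the Fourier transform of a finite measure on the dual group (Bożejko and Fendler, 1984). By the idempotent theorem of Cohen (1960), such an $S$ is a finite Boolean combination of cosets. ∎

For $S\subseteq\mathbb Z$, the condition says that $S$ differs from a periodic set in finitely many points.

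## 7 Related work

Hu et al. (2022) introduced the dual distribution class. The general framework, and the question answered here, are due to Anderson and Benedikt (2025). Attias et al. (2023) characterize realizable online regression by a weighted tree dimension, so Theorem 2 also determines when that dimension is finite for both statistical classes. Doron-Arad et al. (2026) bound it by an entropy integral in the supremum norm. That integral is infinite for the distribution class of any infinite concept class. Bounds for contextual search with symmetric loss (Liu et al., 2021) depend on the ambient dimension.

Section 4 combines three existing ideas. These are the weighted majority algorithm (Littlestone and Warmuth, 1994), heavy-tailed sparsity priors (Dalalyan and Tsybakov, 2008; Gerchinovitz, 2013), and aggregation across scales (Liu et al., 2021; Daskalakis and Golowich, 2022).

The freezing of coordinates in Lemma 9 is familiar from discrepancy theory (Lovett and Meka, 2015). Lemma 7 is a variant of the comparisons between greedy approximation and Kolmogorov widths in Binev et al. (2011) and DeVore et al. (2013). The almost constant sets in Theorem 11 come from stable regularity (Malliaris and Shelah, 2014). Goh and Hatami (2025) subtract averages over such sets to decompose matrices of bounded $\gamma_2$ norm, following the strategy of Green and Sanders (2008). Their measure of progress is a Hilbert space factorization. Here no factorization is given, and (5.7) takes its place.

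Fact 3 settled a conjecture stated in this form by Hambardzumyan et al. (2023). We use it only for (3)⇒(4). The graphs in the appendix are modelled on those of Pyber et al. (1995). Other combinatorial consequences of one-basedness are studied by Chernikov and Starchenko (2026).

## 8 Conclusions

For concept classes, realizable and agnostic online learning have the same dividing line. For their statistical classes the two separate. Agnostic learning still corresponds to stability, while realizable learning of both classes corresponds to definability from equality.

We have not characterized learnability of the distribution class alone for classes that differ from their duals. Theorem 8 shows that $W_2(A)<\infty$ is necessary, and we do not know whether it is sufficient for Boolean $A$. We also do not know whether the bound in Theorem 6 can be made polynomial.

## References

N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

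A. Anderson, M. Benedikt. From learnable objects to learnable random objects. arXiv:2504.00847, 2025.

I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.

C. Beke, M. K. Goh, H. Hatami, S. Jaffe, D. Naylor. A characterization of idempotent Schur multipliers. arXiv:2607.14316, 2026.

I. Ben Yaacov. Continuous and random Vapnik–Chervonenkis classes. *Israel J. Math.*, 2009.

I. Ben Yaacov, H. J. Keisler. Randomizations of models as metric structures. *Confluentes Math.*, 2009.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 2011.

M. Bożejko, G. Fendler. Herz–Schur multipliers and completely bounded multipliers of the Fourier algebra of a locally compact group. *Boll. Un. Mat. Ital. A*, 1984.

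A. Chernikov, A. Mennen. Semi-equational theories. arXiv:2204.13790, 2022.

A. Chernikov, S. Starchenko. Combinatorics in one-based and related structures. arXiv:2606.08740, 2026.

P. J. Cohen. On a conjecture of Littlewood and idempotent measures. *Amer. J. Math.*, 1960.

A. Dalalyan, A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 2008.

C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*, 2022.

R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.

I. Doron-Arad, I. Mehalel, E. Mossel. Online realizable regression and applications for ReLU networks. *COLT*, 2026.

S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *JMLR*, 2013.

M. K. Goh, H. Hatami. Block complexity and idempotent Schur multipliers. Preprint, 2025.

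B. Green, T. Sanders. Boolean functions with small spectral norm. *Geom. Funct. Anal.*, 2008.

S. L. Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Inst.*, 1965.

L. Hambardzumyan, H. Hatami, P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 2023.

E. Hrushovski, A. Pillay. Weakly normal groups. *Logic Colloquium '85*, 1987.

X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, J. Yang. Selectivity functions of range queries are learnable. *SIGMOD*, 2022.

H. König. *Eigenvalue Distribution of Compact Operators*. Birkhäuser, 1986.

T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.*, 1994.

A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

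S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 2014.

L. Pyber, V. Rödl, E. Szemerédi. Dense graphs without 3-regular subgraphs. *J. Combin. Theory Ser. B*, 1995.

I. Tomon. Factorization norms and Zarankiewicz problems. arXiv:2502.18429, 2025.

## Appendix A. Separating the two statistical classes: proof of Proposition 13

**The construction.** For a large integer $L$, put
$$N_i=L^{20\cdot3^{L-i}}\quad(0\le i\le L),\qquad n=N_0,\qquad b_i=n/N_i .$$
Then $b_{i+1}/b_i\ge L^{40}$ and $nb_i/b_{i+1}^2\le L^{-20}$.

Take a set $X_L$ of $n$ points, and a parameter set $Y_L$ consisting of disjoint layers $B_1,\dots,B_L$ with $|B_i|=b_i$. Each point independently chooses a uniform neighbour in each layer. Let $A_L$ be the adjacency matrix. For large $L$, the following hold together with positive probability.

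- **(P1)** For $1\le i<L$, every set $U\subseteq X_L\cup B_{i+1}\cup\dots\cup B_L$ with $|U|\le L^{10}b_i$ spans at most $2|U|$ edges.
- **(P2)** For every $i$, the numbers $p_y=\deg(y)/n$ satisfy $\sum_{y\in B_i}p_y^2\le2/b_i$.

Indeed, the probability that (P1) fails for a given $i$ and a given size $|U|=s$ is at most
$$\binom{2n}{s}\binom{s^2}{2s}b_{i+1}^{-2s}\le\Big(\frac{e^3ns}{2b_{i+1}^2}\Big)^s\le(11L^{-10})^s .$$
For (P2), the variable $b_i\sum_{y\in B_i}p_y^2-1$ is nonnegative and has mean at most $1/N_i$. Markov's inequality and a union bound complete the check.

Fix such an $A_L$ for every sufficiently large $L$. Let $A$ be the block-diagonal matrix with these blocks.

**The dual distribution class is not learnable.** Give $X_L$ the uniform measure. The columns in $B_i$ are orthogonal, with squared norms $p_y$ summing to $1$. Their squared projections onto a $k$-dimensional subspace sum to at most the total of the $k$ largest $p_y$. By (P2), this is at most $\sqrt{2k/b_i}$.

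So the squared $k$th width of the columns is at least $1/(2b_i)$ whenever $k\le b_i/8$. Summing over $b_i/16<k\le b_i/8$ and over $i$ gives $W_2(A_L^{\mathsf T})=\Omega(L)$. Theorem 8 shows that $\mathrm{Loss}(A^{\mathsf T})=\infty$.

**A learner for the distribution class.** We run a separate learner on each block, and answer repeated points from memory. It suffices to prove that the loss on block $L$ is $O(\mu(Y_L)+L^{-3/2})$, where $\mu$ is the target measure. By Lemma 5, we need this bound on $\sum_\lambda\lambda M_\lambda$.

For a scale $\lambda$, let $\iota=\iota(\lambda)$ be the number of layers with $b_i\le1/(L^6\lambda)$. Call these layers *small*. Call layer $\iota+1$ the *middle* layer, if it exists, and call later layers *large*. A parameter in a large layer is *old* if it is adjacent to the points of at least two earlier $\lambda$-mistakes of the learner for this scale. Otherwise it is *new*.

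Run the learner of Lemma 4 with features indexed by the neighbours of $x_t$. The feature is $1/(2L)$ for a small neighbour, $1/2$ for a middle or old neighbour, and $0$ otherwise. Put $w_y=2L\mu(y)$ on small layers and $w_y=2\mu(y)$ elsewhere. Then
$$e_t:=z_t-\langle w,\phi_t\rangle$$
is the total mass of the new neighbours of $x_t$. Let $K_\lambda$ count the $\lambda$-mistakes with $e_t>\lambda/2$.

**Lemma 4 applies throughout.** Suppose that so far $M_\lambda\le L^2/\lambda$, and let $R$ be the set of mistake points. If large layers exist, then $R$ and its neighbours number at most $L^{10}b_{\iota+1}$. Apply (P1) to $R$ together with the large parameters having more than two neighbours in $R$. This shows that the total number of old features in mistake rounds is
$$\sum_{y\text{ large}}(\deg_R(y)-2)_+\le2M_\lambda .$$
So the squared feature norms in those rounds sum to at most $\big(\frac1{4L}+\frac14+\frac12\big)M_\lambda\le M_\lambda$.

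Each parameter is a new neighbour in at most two mistake rounds, so $K_\lambda\le4/\lambda$. Lemma 4 and the inequality $\log(1+s^2)\le|s|$ give $M_\lambda=O(L/\lambda)$. For large $L$, the count therefore never reaches $L^2/\lambda$. It remains to sum the two terms of Lemma 4 over scales, with weights $\lambda$.

**The logarithmic term.** By (4.1), the middle and large layers contribute $O(\mu(Y_L))$. For a small layer $B_i$, use $\log(1+s^2)\le2\sqrt{|s|}$ and the Cauchy–Schwarz inequality. Its contribution at scale $\lambda$ is $O(\sqrt{Lb_i\lambda})$. Summing over $\lambda\le1/(L^6b_i)$, and then over $i$, gives $O(L^{-3/2})$.

**The term $K_\lambda$.** Fix $\iota\le L-2$, since otherwise there are no large layers and $K_\lambda=0$. The mistake points of all scales with $\iota(\lambda)=\iota$ number at most $2L^8b_{\iota+1}$. Consider the graph on these points and their large neighbours. By (P1), every vertex set $U$ in it spans at most $2|U|$ edges. Such a graph has an orientation with all out-degrees at most two (Hakimi, 1965).

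Let $Y^\iota$ be the set of $y\in Y_L$ such that $\lambda/(4L)\le\mu(y)\le\lambda$ for some scale with $\iota(\lambda)=\iota$. Let $s(x)$ be the total mass of the parameters in $Y^\iota$ with an edge directed to $x$. Then $\sum_xs(x)\le2\mu(Y^\iota)$. A round counted by $K_\lambda$ is of one of two kinds.

- *Some new neighbour $y$ has $\mu(y)>\lambda/16$.* This happens at most twice for each pair $(y,\lambda)$. Over all scales, such rounds contribute $O(\mu(Y_L))$.
- *Every new neighbour has mass at most $\lambda/16$.* Those of mass below $\lambda/(4L)$ total at most $\lambda/4$, and those that are out-neighbours of $x_t$ total at most $\lambda/8$. Hence $s(x_t)>\lambda/8$. Each point is processed once, so for this $\iota$ such rounds contribute at most $16\sum_xs(x)\le32\mu(Y^\iota)$.

Since $b_{i+1}/b_i>4L$, each parameter belongs to at most two of the sets $Y^\iota$. Therefore $\sum_\lambda\lambda K_\lambda=O(\mu(Y_L))$. Summing the losses over all blocks gives $\mathrm{Loss}(A)<\infty$. ∎
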